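# The Anchored Parameter Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended parameter filter of Erol, Li, Ramsundar and Russell (2013) summarizes what $T$ transitions say about a static parameter by a polynomial statistic of order $M$. Its main theorem asserts that the Kullback–Leibler error vanishes when both $M$ and $T$ tend to infinity. We show that at fixed $M$ this error can grow linearly in $T$, and we remove the growth by correcting each approximation at a draw from the current approximate posterior. For stable analytic dynamics with Gaussian noise, identifiable or not, the expected error becomes exponentially small in $M$, uniformly in $T$. If the prior has a density, it also tends to zero in $T$ at every fixed large $M$. For regular models it is $O(e^{-cM}/T)$, and $O(M^{-M/2}/T)$ for sinusoidal and similar dynamics. Up to the constant in the exponent, the last rate is optimal among all one-pass algorithms with the same memory. For regular models we also bound, uniformly in time, the bias of the joint posterior of the parameter and the hidden trajectory.

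## 1 Introduction

Temporal models in tracking, econometrics and physiology contain constants that must be learned while the hidden state is being estimated. A particle filter that treats these constants as part of the state soon retains only one value of them. Redrawing the parameter from its conditional distribution given the trajectory, the *Gibbs density*, restores diversity (Gilks and Berzuini, 2001), but this density depends on the whole past. Kantas et al. (2015) survey the problem.

Storvik (2002) avoids revisiting the past when the Gibbs density has a sufficient statistic of fixed dimension. The extended parameter filter (EPF) of Erol et al. (2013) creates such a statistic by expanding the transition function to order $M$ in the parameter. Their Theorem 4 states, for an identifiable model and without a rate, that the KL divergence between the exact and approximate Gibbs densities tends to zero as $M,T\to\infty$. Erol et al. (2017) later replaced the expansion by assumed density filtering.

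Subsequent guarantees improve with either the order or the sample size. Huggins et al. (2017) use polynomial statistics for generalized linear models. They obtain error bounds that decay geometrically in the order but do not shrink as the posterior concentrates. Lee et al. (2025) prove a Bernstein–von Mises theorem for recursive Gaussian approximations with growing mini-batches. Lee et al. (2026) treat single observations by expanding to second order at the running estimate, after a batch warm start. For identifiable, locally regular models, their total variation error is $O(T^{-1/2}\log^2T)$ with high probability, plus the error of the batch Gaussian approximation. Ohn (2026) converts posterior approximation errors into predictive regret bounds.

We introduce the *anchored parameter filter*, whose error bound is the product of a factor that decays in $M$ and a factor that decays in $T$. Either limit then suffices, and neither identifiability nor a warm start is needed. For regular models the filter stores the same number of coefficients as the EPF. Its expected total variation error is then $O(e^{-cM}T^{-1/2})$, with no logarithm and with a constant that can be made exponentially small. We also prove a memory lower bound that matches our rate in both $M$ and $T$, up to the constant in the exponent. We work with the Gaussian-noise dynamics of Erol et al. in fixed dimension; the later papers above treat other likelihoods, and some track the dimension.

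Making a surrogate exact at the current iterate is an established device. It appears in optimization (Alexandrov et al., 1998), delayed-acceptance MCMC (Cui et al., 2019) and distributed inference (Jordan et al., 2019). Noetherian arguments for analytic models go back at least to Sontag (2002) and Watanabe (2009). Hayashi and Tan (2018) study the code length of approximate sufficient statistics under a different criterion. The difficulty in our setting is that a correction cannot be revised once it is made, and that the correction points are drawn from the approximation being analyzed.

Section 2 describes the model and the failure of the EPF at fixed order. Section 3 gives the algorithm, Section 4 its error bounds, and Section 5 three examples. The proofs are in the appendices.

## 2 Background

### 2.1 State-space model and Gibbs density

Let $\Theta=[-1,1]^p$ and let $\pi$ be a prior on $\Theta$. A parameter $\theta^*\sim\pi$ generates
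$$x_t=f_{\theta^*}(x_{t-1})+v_t,\qquad y_t\sim p(y_t\mid x_t).\tag{1}$$
The $v_t$ are independent $N(0,I_d)$ vectors. The initial state $x_0$ is sub-Gaussian and independent of $\theta^*$ and the noise. The sensor model is arbitrary and known. Other parameter boxes and noise covariances reduce to these by affine changes of variables. The Gibbs density is
$$p_T(d\theta)\propto e^{\ell_T(\theta)}\pi(d\theta),\qquad \ell_T(\theta)=-\tfrac12\sum_{t=1}^T|x_t-f_\theta(x_{t-1})|^2 .$$
Throughout, $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend on the model but not on $M$, $T$ or $\pi$.

### 2.2 The extended parameter filter

The EPF replaces $f_\theta(x_{t-1})$ in $\ell_T$ by its order-$M$ Taylor polynomial at $\theta=0$. The log-likelihood becomes a polynomial of degree $2M$ whose coefficients are running sums. The substitution can move the mode by a fixed amount, while the width of the posterior shrinks to zero.

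**Proposition 1.** *Let $f_\theta(x)=\sin(\theta x)$, let $\pi$ be uniform on $[-1,1]$, and let $p_T^{\rm EPF}$ be the EPF approximation of any fixed order $M\ge1$. Then*
$$\liminf_{T\to\infty}T^{-1}\,\mathbb E\,\mathrm{KL}(p_T\|p_T^{\rm EPF})>0 .$$

The proof is in Appendix A. Thus the double limit of Erol et al. cannot hold in expectation when $M$ and $T$ grow independently.

### 2.3 Analytic and regular models

Put $w(x)=\exp(|x|^{3/2})$ and $\nu=N(0,I_d/2)$.

**Definition 1.** The model is *analytic* if there are $K<\infty$, $\lambda\in[0,1)$ and a complex neighborhood $U$ of $\Theta$ such that:

- $|f_\theta(x)|\le\lambda|x|+K$ for $\theta\in\Theta$ (stability);
- $f$ extends to a continuous function on $U\times\mathbb R^d$ that is holomorphic in $\theta$ and bounded by $Kw(x)$.

It has *exponential type* if also $|\partial_\theta^\gamma f_\theta(x)|\le(K+K|x|)^{|\gamma|+1}$ at $\theta=0$ for every multi-index $\gamma$. It is *regular* if $\|f_\theta-f_{\theta'}\|_{L^2(\nu)}\ge c|\theta-\theta'|$ on $\Theta$.

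Fix a product $U_1$ of Bernstein ellipses whose closure lies in $U$. Let $H$ be the real Hilbert space of square-integrable holomorphic functions on $U_1$ that are real at real points, with norm $\|\cdot\|$. By Cauchy's estimates, $\|\phi\|$ controls every derivative of $\phi$ on compact subsets of $U_1$.

Write $F(x)\in H^d$ for the function $\theta\mapsto f_\theta(x)$. Let $P_M(x)$ be its Chebyshev expansion truncated at total degree $M$ or, for exponential type, its Taylor polynomial at $0$. Then
$$\|F(x)\|\le Cw(x),\qquad\|F(x)-P_M(x)\|\le\varepsilon_Mw(x),\tag{2}$$
where
$$\varepsilon_M=Ce^{-cM}\ \text{ in general},\qquad\varepsilon_M=CM^{-M/4}\ \text{ for exponential type}.$$

The next lemma takes the place of identifiability. It says that finitely many features of $\theta$ control the whole model.

**Lemma 1.** *For every analytic model there are a closed subspace $V\subset H$ and $a=(a_1,\dots,a_k)\in V^k$ with the following properties. The space $V$ contains the constants and the components of every $F(x)$. For all $\phi\in V$,*
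$$|\phi(\theta)-\phi(\theta')|\le C\|\phi\|\,|a(\theta)-a(\theta')|,\qquad|a(\theta)-a(\theta')|\le C\|f_\theta-f_{\theta'}\|_{L^2(\nu)}.\tag{3}$$
*The first inequality holds on an open box $\Theta'\supset\Theta$, and the second on $\Theta$.*

For regular models we always take $V=H$ and $a(\theta)=\theta$. Appendix B proves (2) and the general case of the lemma.

## 3 The anchored parameter filter

Operators on $H$ act on $H^d$ componentwise. Let $Q(x)$ be the orthogonal projection of $P_M(x)$ onto $V$. Since $F(x)\in V^d$, we still have $\|F(x)-Q(x)\|\le\varepsilon_Mw(x)$. For regular models $Q=P_M$.

For an *anchor* $\alpha\in\Theta$ we define a linear map $L_\alpha:V\to V$. For regular models, $L_\alpha\phi$ is the cubic Taylor polynomial of $\phi$ at $\alpha$. For other models,
$$L_\alpha\phi=\phi(\alpha)+\beta_\alpha\phi\cdot(a-a(\alpha)),\qquad\beta_\alpha\phi=(Da(\alpha)^+)^{\mathsf T}\nabla\phi(\alpha),$$
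where $Da^+$ is the pseudoinverse of the Jacobian. By (3), for every $z\in\mathbb R^k$,
$$|\nabla\phi^{\mathsf T}Da^+z|\le C\|\phi\|\,|Da\,Da^+z|\le C\|\phi\|\,|z|.$$
Hence $|\beta_\alpha\phi|\le C\|\phi\|$, even near points where $Da$ loses rank. In both cases
$$(L_\alpha\phi)(\alpha)=\phi(\alpha),\qquad\|L_\alpha\phi\|\le C\|\phi\|.\tag{4}$$

Start from $\hat p_0=\pi$. At step $t$, draw $\alpha_t\sim\hat p_{t-1}$ with fresh randomness and set
$$\hat f_t=Q(x_{t-1})+L_{\alpha_t}\big(F(x_{t-1})-Q(x_{t-1})\big),\tag{5}$$
$$\hat\ell_t(\theta)=-\tfrac12\sum_{j\le t}|x_j-\hat f_j(\theta)|^2,\qquad\hat p_t(d\theta)\propto e^{\hat\ell_t(\theta)}\pi(d\theta).$$
The first term of (5) keeps the approximation accurate over all of $\Theta$. The second makes it exact at the anchor.

All components of all $\hat f_t$ lie in one space of dimension $O(M^p)$. So $\hat\ell_t$ is described by a coefficient vector $S_t$ of dimension $O(M^{2p})$. For regular models and $M\ge3$, $\hat\ell_t$ is a polynomial of degree $2M$, and $S_t$ has $\binom{2M+p}{p}$ entries, as in the EPF.

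**Algorithm 1: Anchored parameter filter.** Draw particles $x_0^i$ and set $S_0^i=0$. For $t=1,2,\dots$, perform steps 1–3 for each particle, and then step 4.

1. Draw $\alpha^i$ and $\theta^i$ independently from the distribution described by $S_{t-1}^i$.
2. Draw $x_t^i\sim N(f_{\theta^i}(x_{t-1}^i),I_d)$.
3. Form $\hat f_t$ by (5) with anchor $\alpha^i$. Add the coefficients of $-\frac12|x_t^i-\hat f_t|^2$ to $S_{t-1}^i$ to obtain $S_t^i$.
4. Resample the pairs $(x_t^i,S_t^i)$ with weights $p(y_t\mid x_t^i)$.

## 4 Accuracy of the approximate conditional distribution

### 4.1 Approximation of the Gibbs density

We bound both directions of the divergence at once. Let
$$D_T=\mathrm{KL}(p_T\|\hat p_T)+\mathrm{KL}(\hat p_T\|p_T).$$
Expectations are over $\theta^*$, the states generated by (1), and the anchors.

**Theorem 1.** *For every analytic model there is $M_0$ such that the following hold for all $M\ge M_0$ and $T\ge1$.*

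**(a)** *For every prior, $\mathbb ED_T\le C\varepsilon_M^2$.*

**(b)** *If $\pi$ has a Lebesgue density, then $\mathbb ED_T\le\varepsilon_M^2\eta_T$, where $\eta_T\to0$ depends on the model and $\pi$ but not on $M$. Moreover, there is a function $\Gamma\ge1$, depending only on the model and finite almost everywhere, such that*
$$\mathbb E\big[D_T/\Gamma(\theta^*)^2\big]\le C\varepsilon_M^2\,\frac{\log^2(eT)}{T}.$$

**(c)** *If the model is regular, then for every prior*
$$\mathbb ED_T\le C\,\frac{\varepsilon_M^2}{T}.$$
*If $\pi$ has a density bounded above and away from zero, this also holds conditionally on each $\theta^*\in\Theta$, with constants depending on those bounds.*

The proof is in Appendix C. Its central step is a feedback estimate. The error committed at step $t$ is at most of order $\varepsilon_M$ times the error of the anchor. The error of the next anchor is at most the statistical error plus the average of the errors committed so far. For small $\varepsilon_M$ this loop contracts, and the anchors approach the truth at rate $t^{-1/2}$ in the features $a$.

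### 4.2 Approximation of the joint posterior

Theorem 1 concerns trajectories drawn from the model, whereas Algorithm 1 generates trajectories from its own approximation. The algorithm is the bootstrap filter for the Markov chain $(x_t,S_t)$ of steps 1–3. Let $\hat P$ be the law of this chain, completed by the sensor model and a final draw $\theta\sim\hat p_T$. The particles target $\hat P(\cdot\mid y_{1:T})$. Let $P$ be the law of the true model.

**Theorem 2.** *For every analytic model, prior and sensor model, and all $M\ge M_0$ and $T\ge1$,*
$$\mathbb E\,\mathrm{KL}\big(P(\theta,x_{0:T}\mid y_{1:T})\,\big\|\,\hat P(\theta,x_{0:T}\mid y_{1:T})\big)\le\begin{cases}C\varepsilon_M^2&\text{if the model is regular},\\ C\varepsilon_M^2\log(eT)&\text{in general}.\end{cases}$$

The proof is in Appendix D. The first bound is uniform in time although the dimension of the trajectory grows with $T$.

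### 4.3 Optimality

Consider the sinusoidal regression
$$z_t=\sin(\theta\cdot u_t)+v_t,\qquad u_t\sim N(0,I_p),\quad v_t\sim N(0,1),\tag{6}$$
with the uniform prior. This is model (1) with $x_t=(u_{t+1},z_t)$ and $f_\theta(u,z)=(0,\sin(\theta\cdot u))$. It has exponential type. It is regular because $|\sin(\theta\cdot u)-\sin(\theta'\cdot u)|\ge\cos(1)\,|(\theta-\theta')\cdot u|$ for $|u|\le p^{-1/2}$.

One real number can encode a whole sample, so we count memory in bits. A *one-pass filter* keeps a finite binary string $S_t=\Phi_t(S_{t-1},z_t,u,\xi)$ and outputs a distribution $\tilde p_T=\Psi(S_T,u,\xi)$. Here $u$ is the entire covariate sequence and $\xi$ is an independent random seed, both available for free. The maps are arbitrary measurable maps and may depend on $T$. We write $|S_t|$ for the length of the string.

**Theorem 3.** *In model (6), with constants depending only on $p$:*

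**(a)** *For $M\ge M_0$, the recursion (5) with rounded coefficients is a one-pass filter that satisfies, for all $t,T\ge1$,*
$$\sup_\theta\mathbb E_\theta|S_t|\le CM^p(M\log M+\log t),\qquad\mathbb E\,\mathrm{KL}(p_T\|\tilde p_T)\le\frac{CM^{-M/2}}{T}.$$

**(b)** *Let $M\ge2$, $n=M^p$ and $T\ge n$. Every one-pass filter with $\sup_\theta\mathbb E_\theta|S_n|\le B$ satisfies*
$$\mathbb E\,\mathrm{KL}(p_T\|\tilde p_T)\ge\frac1T\exp\Big(-C\Big(M\log M+\frac{B}{M^p}\Big)\Big).$$

The proof is in Appendix E. With the memory in (a), the best attainable error for $T\ge M^p$ is therefore
$$T^{-1}e^{-\Theta(M\log M)}.$$

The theorem also shows that $1/T$ is a threshold. Error $O(1/T)$ is attained with $O(\log T)$ bits. For each fixed $\delta>0$, error $T^{-1-\delta}$ requires order $(\log T)^{p+1}/(\log\log T)^p$ bits, and that many suffice. To see this, take $M$ to be a small multiple of $\log T/\log\log T$ in (b) and a large multiple in (a).

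## 5 Examples

### 5.1 Sinusoidal dynamics

The model $f_\theta(x)=\sin(\theta x)$ of Erol et al. has exponential type, and it is regular by the argument given for (6). Take a uniform prior and any fixed $M\ge M_0$. The expected error of the EPF grows at least linearly in $T$. The anchored filter stores the same $2M+1$ coefficients and has expected error at most $CM^{-M/2}/T$.

### 5.2 A non-identifiable network

Let $f_\theta(x)=\sum_{i=1}^m\theta_i\sin(\theta_{m+i}x)$. Units can be permuted, and a unit with zero amplitude has an undetermined frequency. The posterior is generally multimodal, and the Fisher information is singular on part of $\Theta$. The model has exponential type, so Theorem 1 gives expected error $O(M^{-M/2})$ at all times. For a prior with a density it also gives $D_T=O_P(T^{-1}\log^2T)$ at fixed $M\ge M_0$.

### 5.3 Smooth transition autoregression

For regular models, the proofs of Theorems 1 and 2 need only stability, (2), and a separable Hilbert space $H$ that contains the polynomials and embeds continuously in $C^4(\Theta)$. We may take the Sobolev space of integer order $s>p/2+4$ and let $P_M$ be the orthogonal projection onto polynomials of degree $M$. If the $C^{s+1}$ norm of $F(x)$ is at most $Kw(x)$, then (2) holds with $\varepsilon_M=O(1/M)$ by simultaneous polynomial approximation (Bagby et al., 2002).

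This covers the STAR model of Erol et al.,
$$f_{\gamma,b}(x)=x\Big(0.9-\frac{0.8}{1+e^{-\gamma(x-b)}}\Big),$$
on any compact box with $\gamma>0$. Its parameter derivatives grow polynomially in $x$. It is regular because, for $x\in[1,2]$, two transition functions differ by at least $c|(\gamma-\gamma')x-(\gamma b-\gamma'b')|$. A fixed order therefore gives error $O(1/T)$.

## 6 Conclusion

Anchoring at a posterior draw turns the double limit of the EPF into a bound that decays in the order and in time separately. The qualitative conclusion needs no identifiability, and the rate for regular models of exponential type is optimal in the worst case, up to the constant in the exponent.

The analysis assumes a compact parameter set, Gaussian transition noise and exact draws from $\hat p_t$. It bounds the bias of the filter and leaves open the Monte Carlo error at a finite number of particles. Outside the regular case, $k$ and $M_0$ come from a nonconstructive argument, and it would be useful to compute them for specific networks.

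# Appendices

## A Proof of Proposition 1

Fix $\theta^*$. The chain is uniformly ergodic. Its invariant law $\mu$ is the law of a standard Gaussian plus an independent variable bounded by $1$. Let $q_\theta(x)$ be the Taylor polynomial, and put
$$R_0(\theta)=\int(\sin\theta^*x-\sin\theta x)^2d\mu,\qquad R(\theta)=\int(\sin\theta^*x-q_\theta(x))^2d\mu .$$
The summands of both log-likelihoods have integrable Lipschitz constants in $\theta$. By the ergodic theorem, almost surely and uniformly in $\theta$,
$$\ell_T/T\to-\tfrac12(1+R_0),\qquad\ell_T^{\rm EPF}/T\to-\tfrac12(1+R).$$
Since $R_0$ vanishes only at $\theta^*$, $p_T$ converges weakly to the point mass at $\theta^*$. From
$$\mathrm{KL}(p_T\|p_T^{\rm EPF})=\int(\ell_T-\ell_T^{\rm EPF})\,dp_T+\log\int e^{\ell_T^{\rm EPF}}d\pi-\log\int e^{\ell_T}d\pi$$
we obtain $\mathrm{KL}/T\to\frac12(R(\theta^*)-\min_\Theta R)$.

Let $j$ be the least odd integer exceeding $M$. As $\theta^*\to0$,
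$$R'(\theta^*)=\pm\frac{2(\theta^*)^j}{j!}\int x^{j+1}d\mu+O(|\theta^*|^{j+2}),$$
and $\int x^{j+1}d\mu\ge1$. So for all small $\theta^*\ne0$, the point $\theta^*$ does not minimize $R$ and the limit is positive. Fatou's lemma completes the proof. ∎

## B Proof of (2) and Lemma 1

**Proof of (2).** The bound on $\|F(x)\|$ is immediate. A slightly larger product of Bernstein ellipses also has its closure in $U$. Cauchy's estimate then bounds the Chebyshev term of multi-index $\gamma$ by $Ce^{-c|\gamma|}w(x)$ on $U_1$. Summing over $|\gamma|>M$ gives the general rate.

For exponential type, put $b=C(1+|x|)$. The Taylor remainder on $U_1$ is at most $be^bb^{M+1}/(M+1)!$. We have $be^b\le Cw^{1/2}$ and $b^{M+1}\le C^MM^{2M/3}w^{1/2}$. The remainder is therefore at most $C^MM^{-M/3}w\le C'M^{-M/4}w$. ∎

For Lemma 1 we use three classical facts (Demailly, 2012, Chapter II; Hörmander, 1990, Chapters 6 and 7).

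1. An increasing sequence of coherent ideal sheaves on a complex manifold is stationary on each compact set.
2. The global sections of a coherent ideal sheaf are closed under locally uniform convergence.
3. On a convex domain, every global section of the ideal sheaf generated by holomorphic functions $G_1,\dots,G_k$ has the form $\sum_jb_jG_j$ with $b_j$ holomorphic. This is a consequence of Cartan's Theorem B.

**Proof of Lemma 1.** Let $(\psi_j)$ be an orthonormal basis of $L^2(\nu;\mathbb R^d)$, and put $a_j=\int F(x)\cdot\psi_j(x)\,\nu(dx)\in H$. Let $V$ be the closed span of $1$ and the $a_j$. For any $k$, the second inequality in (3) is Bessel's inequality.

Suppose $\phi\perp V$. The map $x\mapsto\langle\phi,F(x)\rangle\in\mathbb R^d$ is continuous, belongs to $L^2(\nu)$, and is orthogonal to every $\psi_j$. It therefore vanishes identically. Hence $F(x)\in V^d$ for every $x$.

Choose an open real box $\Theta'\supset\Theta$ and a convex open set $U_2$ with $\overline{\Theta'}\subset U_2\Subset U_1$. Put $\Omega=U_2\times U_2$ and $G_j(\theta,\theta')=a_j(\theta)-a_j(\theta')$. By fact 1, applied on $U_1\times U_1$, there is $k$ such that on $\Omega$ every $G_j$ is a section of the ideal sheaf $\mathcal I$ generated by $G_1,\dots,G_k$. By fact 2, so is $\phi(\theta)-\phi(\theta')$ for every $\phi\in V$.

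By facts 2 and 3, the map $(b_j)\mapsto\sum_{j\le k}b_jG_j$ is a continuous surjection from $\mathcal O(\Omega)^k$ onto the Fréchet space of sections of $\mathcal I$. By the open mapping theorem there is a compact set $E\subset\Omega$ such that every section $G$ has a representation with
$$\sup_{\Theta'\times\Theta'}|b|\le C\sup_E|G|.$$
For $G=\phi(\theta)-\phi(\theta')$ the right side is at most $C\|\phi\|$. This gives the first inequality in (3). ∎

## C Proof of Theorem 1

### C.1 Notation and basic estimates

Write $\varepsilon=\varepsilon_M$, and assume $\varepsilon\le1$ and $M\ge3$. Put
$$F_t=F(x_{t-1}),\qquad w_t=w(x_{t-1}),\qquad\phi_t=Q(x_{t-1})-F_t,$$
$$e_t=\hat f_t-F_t=(I-L_{\alpha_t})\phi_t,$$
$$r(\theta)=|a(\theta)-a(\theta^*)|,\qquad r_t=r(\alpha_t),\qquad\rho(\theta)=\sqrt T\,r(\theta).$$
Note that $r\le C$. For any function $\phi$ let $\bar\phi=\phi-\phi(\theta^*)$, and put $g_t=\bar F_t$. By (4), $\|e_t\|\le C\varepsilon w_t$ and $e_t(\alpha_t)=0$. So (3) gives
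$$|g_t|\le Cw_tr,\qquad|\bar e_t|\le C\varepsilon w_tr,\qquad|e_t(\theta^*)|\le C\varepsilon w_tr_t.\tag{7}$$
Let $\Delta=\hat\ell_T-\ell_T$. Expanding the squares gives $\bar\ell_T=\sum_t(v_t\cdot g_t-\frac12|g_t|^2)$ and
$$\bar\Delta=\sum_{t\le T}\Big[v_t\cdot\bar e_t-(g_t+\tfrac12\bar e_t)\cdot\bar e_t-(g_t+\bar e_t)\cdot e_t(\theta^*)\Big].\tag{8}$$

We write $\|\cdot\|_q$ for the $L^q$ norm of a random element. For martingale differences $\xi_t$ in a Hilbert space and $q\ge2$, Burkholder's inequality (see Pinelis, 1994) gives
$$\Big\|\sum_t\xi_t\Big\|_q\le C_q\Big(\sum_t\|\xi_t\|_q^2\Big)^{1/2}.\tag{9}$$

**Lemma 2.** *Let $A_T=T^{-1}\sum_{t\le T}w_t^6$. Conditionally on $\theta^*$, and uniformly in it, $\sup_t\|w_t\|_q\le C_q$ for all $q$. Moreover, there are $C_1,\kappa>0$ such that the event*
$$\mathcal G_T=\Big\{A_T\le C_1\ \text{ and }\ \sum_{t\le T}|g_t|^2\ge8\kappa\rho^2\text{ on }\Theta\Big\}$$
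*fails with conditional probability at most $CT^{-16}$.*

**Proof.** Put $b_0=|x_0|/(1-\lambda)$ and $b_j=(K+|v_j|)/(1-\lambda)$. Stability gives $|x_t|\le\sum_{j\le t}(1-\lambda)\lambda^{t-j}b_j$. By convexity,
$$w(x_t)^q\le1+\sum_{j\le t}(1-\lambda)\lambda^{t-j}\exp(qb_j^{3/2}).$$
This proves the moment bound. It also gives $A_T\le1+T^{-1}\sum_{j<T}\exp(6b_j^{3/2})$. These summands are independent and have all moments. By (9) with $q=32$ and Markov's inequality, $\Pr(A_T>C_1)\le CT^{-16}$ for a suitable $C_1$.

Let $O_t=\sum_{i\le d}F_t^i\otimes F_t^i$, a Hilbert–Schmidt operator on $V$. Let $\psi_\theta\in V$ represent the functional $\phi\mapsto\bar\phi(\theta)$. Then $\|\psi_\theta\|\le Cr(\theta)$ and $|g_t(\theta)|^2=\langle\psi_\theta,O_t\psi_\theta\rangle$. By (9), the martingale
$$N=\sum_{t=2}^T\big(O_t-\mathbb E[O_t\mid\theta^*,x_{0:t-2}]\big)$$
has Hilbert–Schmidt norm $O(\sqrt T)$ in $L^{32}$.

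We may assume $T\ge2$. If $A_T\le C_1$, at least $T/4$ indices $t\in[2,T]$ satisfy $w_{t-1}^6\le4C_1$. For such $t$, the conditional law of $x_{t-1}$ is $N(m,I_d)$ with $|m|\le C$. This law dominates $c\nu$, because $\frac12|x-m|^2\le|x|^2+|m|^2$. By (3), the conditional mean of $|g_t|^2$ is then at least $cr^2$. Hence, simultaneously for all $\theta$,
$$\sum_t|g_t|^2\ge(cT-C\|N\|_{\rm HS})\,r^2 .$$
Markov's inequality for $N$ completes the proof. ∎

**Lemma 3.** *Let $\Pi_T=\int e^{-\kappa\rho^2}d\pi\,/\,\pi(\rho\le1)$, which is a function of $\theta^*$. Then $\mathbb E\Pi_T\le C$ for every prior.*

**Proof.** Let $\mu$ be the law of $\sqrt T\,a(\theta^*)$. Partition $\mathbb R^k$ into congruent cubes $I_i$ of diameter $1$. When $\sqrt T\,a(\theta^*)\in I_i$, the denominator is at least $\mu(I_i)$. Therefore
$$\mathbb E\Pi_T\le\sum_j\mu(I_j)\sum_ie^{-\kappa\,\mathrm{dist}(I_i,I_j)^2}\le C.\qquad∎$$

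### C.2 Concentration of the anchors

Define
$$Z_T=1+T^{-1/2}\Big(\Big\|\sum_{t\le T}v_t\cdot F_t\Big\|+\varepsilon^{-1}\Big\|\sum_{t\le T}v_t\cdot e_t\Big\|\Big),\qquad B_T=\sqrt T\Big(\frac1T\sum_{t\le T}r_t^{3/2}\Big)^{2/3}.$$
The noise $v_t$ is independent of $(\theta^*,x_{0:t-1},\alpha_{1:t})$, which determines $F_t$ and $e_t$. So both sums in $Z_T$ are $V$-valued martingales, and $\|Z_T\|_q\le C_q$ by (9).

Hölder's inequality gives $\sum_tw_t^2r_t\le\sqrt T\,A_T^{1/3}B_T$. Apply (3) to the two martingales and (7) to the remaining terms. Since $A_T\ge1$, we obtain
$$\Big|\sum_tv_t\cdot g_t\Big|\le CZ_T\rho,\qquad\sum_t|g_t|^2\le CA_T\rho^2,\qquad|\bar\Delta|\le C\varepsilon\big(Z_T\rho+A_T\rho^2+A_TB_T\rho\big).\tag{10}$$

For $s\in[0,1]$ let $p_T^s\propto e^{\ell_T+s\Delta}\pi$, so that $p_T^0=p_T$ and $p_T^1=\hat p_T$. Define $Y_T\ge1$ by
$$Y_T^2=1+\sup_s\log\int e^{\kappa\rho^2}dp_T^s .$$
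Since $r$ is bounded, $Y_T\le C\sqrt T$. Jensen's inequality gives
$$\int e^{\kappa\rho^2/Y_T^2}\,dp_T^s\le e,\qquad\text{and hence}\qquad\int\rho^j\,dp_T^s\le C_jY_T^j.\tag{11}$$

**Lemma 4.** *If $\varepsilon$ is below a constant depending only on the model, then $\|Y_T\|_{32}\le C$, $\|B_T\|_{32}\le C$ and $\|r_T\|_{32}\le CT^{-1/2}$ for all $T$.*

**Proof.** Put $W=Z_T+\varepsilon B_T$. On $\mathcal G_T$, and for small $\varepsilon$, (10) gives
$$\bar\ell_T+s\bar\Delta\le-3\kappa\rho^2+CW\rho\le-2\kappa\rho^2+CW^2\quad\text{on }\Theta,$$
$$\bar\ell_T+s\bar\Delta\ge-CW\quad\text{on }\{\rho\le1\}.$$
So $\int e^{\kappa\rho^2}dp_T^s\le e^{CW^2}\Pi_T$ on $\mathcal G_T$. Consequently
$$Y_T\le C\Big(Z_T+\varepsilon B_T+\sqrt{\log_+\Pi_T}+\sqrt T\,\mathbf 1_{\mathcal G_T^c}\Big).$$
Lemmas 2 and 3 now give
$$\|Y_T\|_{32}\le C+C\varepsilon\|B_T\|_{32}.\tag{12}$$

Let $m=\max_{t\le T}\|Y_t\|_{32}$, which is finite and at least $1$. Since $\alpha_t\sim\hat p_{t-1}$, (11) at time $t-1$ gives $\|r_t\|_{32}\le Cmt^{-1/2}$ for $2\le t\le T$. The same bound is trivial for $t=1$. Minkowski's inequality in $L^{64/3}$ gives, for $t\le T$,
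$$\|B_t\|_{32}\le\sqrt t\Big(\frac1t\sum_{j\le t}\|r_j\|_{32}^{3/2}\Big)^{2/3}\le Cm\sqrt t\Big(\frac1t\sum_{j\le t}j^{-3/4}\Big)^{2/3}\le Cm.$$
Applying (12) at all times up to $T$ yields $m\le C+C\varepsilon m$. The constants do not depend on $T$, $\varepsilon$ or $\pi$. So $m\le2C$ as soon as $C\varepsilon\le\frac12$, and the other two bounds follow. ∎

We choose $M_0$ so that Lemma 4 applies for all $M\ge M_0$.

### C.3 Parts (a) and (c)

Differentiating $s\mapsto\int\Delta\,dp_T^s$ gives the standard identity
$$D_T=\int\Delta\,d\hat p_T-\int\Delta\,dp_T=\int_0^1\mathrm{Var}_{p_T^s}(\Delta)\,ds .$$
Hence $D_T\le\mathcal V_T:=\sup_s\int\bar\Delta^2dp_T^s$. By (10) and (11),
$$\mathcal V_T\le C\varepsilon^2(Z_T+A_T+A_TB_T)^2Y_T^4.$$
The variables $Z_T$ and $A_T$ have bounded moments of all orders. Lemma 4 and Hölder's inequality therefore give
$$\|\mathcal V_T\|_2\le C\varepsilon^2.\tag{13}$$
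This proves (a).

Now let the model be regular. Then $e_t$ and its derivatives up to order three vanish at $\alpha_t$, and its $C^4(\Theta)$ norm is at most $C\varepsilon w_t$. By Taylor's theorem and the mean value theorem,
$$|\bar e_t|\le C\varepsilon w_t\,r\,(r+r_t)^3,\qquad|e_t(\theta^*)|\le C\varepsilon w_tr_t^4 .$$
Insert these bounds in (8) and use $r,r_t\le C$. We obtain
$$|\bar\Delta|\le\frac{C\varepsilon}{\sqrt T}(1+\rho)^4\,\Xi,\qquad\Xi=1+\sum_{t\le T}w_t(|v_t|+w_t)\big(T^{-3/2}+r_t^3\big).\tag{14}$$
By Lemma 4 and Hölder's inequality with $\frac18=\frac1{32}+\frac3{32}$,
$$\|\Xi\|_8\le C+C\sum_tt^{-3/2}\le C.$$
By (11), $\mathcal V_T\le C\varepsilon^2T^{-1}Y_T^8\,\Xi^2$. Therefore
$$\|\mathcal V_T\|_2\le C\varepsilon^2T^{-1}\|Y_T\|_{32}^8\|\Xi\|_8^2\le C\varepsilon^2/T.\tag{15}$$

Only Lemma 3 used the fact that $\theta^*\sim\pi$. If $a(\theta)=\theta$ and the prior density is bounded above and away from zero, the numerator and denominator of $\Pi_T$ are both of order $T^{-p/2}$ for every $\theta^*$. The whole argument then applies conditionally on $\theta^*$. This proves (c).

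### C.4 Part (b)

For regular models (b) follows from (c). For the others we show that, near almost every point, the model is a smooth function of its features.

**Lemma 5.** *For Lebesgue-almost every $\theta^*\in\Theta$ there is $\Gamma<\infty$ such that, for all $\phi\in V$ and $\theta\in\Theta$,*
$$|\beta_\theta\phi-\beta_{\theta^*}\phi|\le\Gamma\|\phi\|\,r(\theta),\qquad|(\phi-L_{\theta^*}\phi)(\theta)|\le\Gamma\|\phi\|\,r(\theta)^2.$$

**Proof.** Let $n$ be the maximal rank of $Da$ on $\Theta'$. If $n=0$, every $\phi\in V$ is constant and there is nothing to prove. Otherwise, the set where the rank is less than $n$ is a proper analytic subset and so is Lebesgue-null. Its image under $a$ is null for the Hausdorff measure $\mathcal H^n$, by Sard's theorem in the form of Federer (1969, 3.4.3).

By the constant rank theorem, the rest of $\Theta'$ is covered by countably many open sets $O_i$ such that $a$ maps $O_i$ submersively onto an embedded $n$-dimensional real-analytic manifold $N_i\subset\mathbb R^k$.

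Call a point of $N_i\cap N_j$ a *crossing* if the germs of $N_i$ and $N_j$ differ there. Near a crossing, $N_j$ is the zero set of finitely many analytic functions. These cannot all vanish on a neighborhood of the crossing in $N_i$, because the two manifolds have the same dimension. So $N_i\cap N_j$ is $\mathcal H^n$-null near each crossing. A countable covering shows that the set of all crossings is $\mathcal H^n$-null.

Preimages of null sets under submersions are null. Hence, for almost every $\theta^*$, the point $b=a(\theta^*)$ is neither a crossing nor the image of a point of rank less than $n$. Fix such a $\theta^*$.

The compact fiber $\{\theta\in\Theta:a(\theta)=b\}$ is covered by finitely many $O_i$ that meet it. The corresponding $N_i$ coincide near $b$ with a single manifold $N$. By compactness there is $\delta>0$ such that every $\theta\in\Theta$ with $r(\theta)<\delta$ lies in one of these $O_i$. For such $\theta$, we have $a(\theta)\in N$, and the range of $Da(\theta)$ is the tangent space of $N$ at $a(\theta)$.

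Let $\sigma$ be an analytic right inverse of $a$, defined near $b$ on $N$, and decrease $\delta$ if necessary. By (3), $\phi=\tilde\phi\circ a$ near each such $\theta$, where $\tilde\phi=\phi\circ\sigma$. The $C^2$ norm of $\tilde\phi$ near $b$ is at most $C(\theta^*)\|\phi\|$. Since $Da\,Da^+$ is the orthogonal projection onto the tangent space, $\beta_\theta\phi$ is the tangential gradient of $\tilde\phi$ at $a(\theta)$. Both inequalities now follow for $r(\theta)<\delta$ from Taylor's theorem on $N$. For $r(\theta)\ge\delta$ they follow from the uniform bounds on $\beta_\theta$ and $L_{\theta^*}$. ∎

Let $\Gamma=\Gamma(\theta^*)$ be the least admissible constant that is at least $1$. It is measurable, since by separability it is a countable supremum of measurable functions. We have
$$\bar e_t=(I-L_{\theta^*})\phi_t+(\beta_{\theta^*}-\beta_{\alpha_t})\phi_t\cdot(a-a(\theta^*)).$$
Lemma 5 gives
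$$|\bar e_t|\le C\Gamma\varepsilon w_t\,r(r+r_t),\qquad|e_t(\theta^*)|=|\bar e_t(\alpha_t)|\le C\Gamma\varepsilon w_tr_t^2 .$$
The last two terms of (8) therefore contribute at most $C\Gamma\varepsilon\,r\sum_tw_t^2(r^2+r_t^2)$.

For the first term of (8), consider the martingales
$$N'=\varepsilon^{-1}\sum_{t\le T}v_t\cdot\phi_t,\qquad N''=(\Gamma\varepsilon)^{-1}\sum_{t\le T}(\beta_{\theta^*}-\beta_{\alpha_t})(v_t\cdot\phi_t).$$
The increments of $N''$ are at most $C|v_t|w_tr_t$. By (9) and Lemma 4, $\|N'\|_4\le C\sqrt T$ and $\|N''\|_4\le C\sqrt{\log(eT)}$. By linearity and Lemma 5,
$$\Big|\sum_tv_t\cdot\bar e_t\Big|\le\Gamma\varepsilon\big(\|N'\|r^2+|N''|r\big).$$
Altogether,
$$|\bar\Delta|\le\frac{C\Gamma\varepsilon}{\sqrt T}(1+\rho)^3\,\Xi',\qquad\Xi'=\frac{\|N'\|}{\sqrt T}+|N''|+A_T+\sum_{t\le T}w_t^2r_t^2,$$
and $\|\Xi'\|_4\le C\log(eT)$. By (11), Lemma 4 and the Cauchy–Schwarz inequality,
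$$\mathbb E[D_T/\Gamma^2]\le C\varepsilon^2T^{-1}\log^2(eT).$$

Finally, split the expectation according to whether $\Gamma\le T^{1/4}$, and use (13) on the complement. This gives
$$\mathbb ED_T\le C\varepsilon^2\Big(T^{-1/2}\log^2(eT)+\pi(\Gamma>T^{1/4})^{1/2}\Big).$$
The bracket tends to zero and does not depend on $M$. ∎

## D Proof of Theorem 2

Let $m_t$ and $\hat m_t$ be the mixtures of $N(f_\theta(x_t),I_d)$ under $p_t$ and $\hat p_t$. Add the anchors to $P$ as in Section 3. They have the same conditional laws under $P$ and $\hat P$, and given the states they carry no further information about $\theta^*$. The sensor model is also common to both laws. By the chain rule and data processing, the quantity in the theorem is at most
$$\sum_{t=1}^{T-1}\mathbb E\,\mathrm{KL}(m_t\|\hat m_t)+\mathbb E\,\mathrm{KL}(p_T\|\hat p_T).\tag{16}$$

A concentrated posterior passes little of its error on to the predictive distribution. Ohn (2026) exploits this effect in Wasserstein distance. We need the following KL form:
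$$\mathrm{KL}(m_t\|\hat m_t)\le C\zeta\,\mathcal V_t,\qquad\zeta=w_{t+1}^2Y_t^2/t.\tag{17}$$
If $\zeta$ exceeds a small constant, (17) follows from data processing and $D_t\le\mathcal V_t$. So suppose that $\zeta$ is small.

Put $g=g_{t+1}$ and $\rho=\sqrt t\,r$. Then $|g|^2\le C\zeta\rho^2/Y_t^2$, and (11) gives, for all $s$,
$$\int e^{3|g|^2}dp_t^s\le e,\qquad\int|g|^2e^{4|g|^2}dp_t^s\le C\zeta.$$
Take densities relative to $N(f_{\theta^*}(x_t),I_d)$. The mixture component with parameter $\theta$ has density $\mathcal L_\theta=\exp(g\cdot v-\frac12|g|^2)$, where $v\sim N(0,I_d)$. In this paragraph norms are taken over $v$ alone. Gaussian integration gives
$$\|\mathcal L_\theta-1\|_4\le C|g|e^{2|g|^2},\qquad\|1/\mathcal L_\theta\|_2^2=e^{3|g|^2}.$$
By Jensen's inequality, $\|1/\hat m_t\|_2^2\le e$. Also
$$\hat m_t-m_t=\int_0^1\mathrm{Cov}_{p_t^s}(\mathcal L_\theta-1,\Delta)\,ds,$$
so the Minkowski and Cauchy–Schwarz inequalities give $\|\hat m_t-m_t\|_4^2\le C\zeta\mathcal V_t$. Hence
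$$\mathrm{KL}(m_t\|\hat m_t)\le\chi^2(m_t\|\hat m_t)\le\|\hat m_t-m_t\|_4^2\,\|1/\hat m_t\|_2\le C\zeta\mathcal V_t,$$
which is (17).

Taking expectations and using Lemmas 2 and 4 gives $\mathbb E\,\mathrm{KL}(m_t\|\hat m_t)\le C\|\mathcal V_t\|_2/t$. By (13) this is at most $C\varepsilon^2/t$. For regular models, (15) improves it to $C\varepsilon^2/t^2$. Summing in (16) proves the theorem. ∎

## E Proof of Theorem 3

### E.1 Upper bound

At step $t$, round each monomial coefficient of the increment to a multiple of $\delta_t$, the largest power of two not exceeding $\varepsilon t^{-2}(2M+1)^{-p-1}$. Draw the anchors from the rounded distribution.

There are at most $(2M+1)^p$ monomials, each with gradient norm at most $2M$ on $\Theta$. The accumulated rounding error is therefore $2\varepsilon$-Lipschitz, and it adds at most $2\varepsilon\rho/\sqrt T$ to $|\bar\Delta|$. Since $Z_T\ge1$ and $\Xi\ge1$, the bounds (10) and (14) remain valid. So do Lemma 4 and (15), which gives the error bound.

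By Cauchy's estimates, the coefficients of the increment are at most $C^M(w_t+|x_t|)^2$. Each stored coefficient is thus a multiple of $\delta_t$ whose expected magnitude is at most $C^Mt$ under every $\theta$. By Jensen's inequality its expected length is $O(\log(C^Mt/\delta_t))=O(M\log M+\log t)$ bits. This proves (a).

### E.2 Lower bound

We show that the memory of an accurate filter at time $n$ determines $n$ independent linear forms of $z_{1:n}$ to high precision, and then count memory states. Let $\mathcal E$ be the expected divergence of the filter.

**Step 1: a well-conditioned design.** Let $\sigma=c/(Mn^{3/2})$ with $c$ small. Define the $n\times n$ matrix
$$G^0_{jt}=u_{t,1}\cos(\sigma j\cdot u_t),\qquad j\in\{1,\dots,M\}^p,\quad1\le t\le n.$$
We claim that, with probability at least $0.9$, its least singular value is at least $s_0=M^{-C_0M}$.

Consider a polynomial $q(\zeta)=q_0\prod_i(\zeta-\zeta_i)$ of degree at most $2M$. Its largest coefficient has modulus $|q|_\infty\le|q_0|\prod_i(1+|\zeta_i|)$. If $|\zeta|=1$ and $|\zeta-\zeta_i|\ge s$, where $s\le1$, then $|\zeta-\zeta_i|\ge\frac s3(1+|\zeta_i|)$. For $\zeta=e^{i\sigma u}$ with $u\sim N(0,1)$, the density of $\zeta$ on the circle is at most $C/\sigma$. Hence
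$$\Pr\big(|q(\zeta)|<(s/3)^{2M}|q|_\infty\big)\le CMs/\sigma.\tag{18}$$

For a unit vector $b\in\mathbb R^n$, the sum $\sum_jb_j\cos(\sigma j\cdot u)$ has the same modulus as a polynomial in $e^{i\sigma u_1},\dots,e^{i\sigma u_p}$. This polynomial has degree at most $2M$ in each variable, and one of its coefficients has modulus at least $1/(2\sqrt n)$. Substitute the variables one at a time. Each time, apply (18) to the one-variable polynomial that contains the largest current coefficient.

Take $s=c\sigma/(Mn)$, and note that $\Pr(|u_{t,1}|<1/(20n))\le1/(20n)$. We find that $|\sum_jb_jG^0_{jt}|\ge M^{-CM}$ with probability at least $1-1/(10n)$.

The columns of $G^0$ are independent. Condition on all columns except the $t$-th and choose $b$ orthogonal to them. By a union bound, with probability at least $0.9$ every column is at distance at least $M^{-CM}$ from the span of the others. The least singular value is at least $n^{-1/2}$ times the least of these distances. This proves the claim.

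**Step 2: fixing the side information.** By Step 1 and Markov's inequality, we can fix $(u,\xi)$ with five properties:

- the least singular value of $G^0$ is at least $s_0$;
- $\sum_{t\le n}|u_t|^2\le10pn$;
- $\sum_{t\le T}u_{t,1}^2\le10T$;
- the conditional expected divergence is at most $10\mathcal E$;
- the conditional mean of $|S_n|$ under $\theta=0$ is at most $10B$.

From now on $P_\theta$ denotes the conditional law of the responses. With $c$ small, set
$$\eta=cs_0/n^2,\qquad h=\eta T^{-1/2}(1,0,\dots,0),\qquad\tau=|h|\,s_0\,2^{-100B/n}/8 .$$
The cells $I_j=\sigma j+[0,\eta]^p$ and their translates by $h$ lie in $\Theta$.

**Step 3: from divergence to likelihood ratios.** Let
$$\Lambda(\theta)=\log\frac{p_T(\theta+h)}{p_T(\theta)}=\ell_T(\theta+h)-\ell_T(\theta).$$
Define $\tilde\Lambda$ in the same way from the density of the absolutely continuous part of $\tilde p_T$, with $0/0=1$. Under $P_\theta$, the variable $\Lambda(\theta)$ is Gaussian with variance $\varsigma^2\le10\eta^2$ and mean $-\varsigma^2/2$. Thus $P_\theta(|\Lambda(\theta)|>1)\le1/(20n)$.

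Let $E_\theta$ be the event that $|\Lambda(\theta)|\le1$ and $|\Lambda(\theta)-\tilde\Lambda(\theta)|>\tau$. The vector $(\sqrt{p_T(\theta)},\sqrt{p_T(\theta+h)})$ has angle $\arctan e^{\Lambda(\theta)/2}$. On $E_\theta$, the corresponding vector for $\tilde p_T$ is zero or differs in angle by at least $c\tau$. The squared distance between the two vectors is then at least $c\tau^2p_T(\theta)$.

Integrate over $I_j$ and take expectations. The divergence dominates $\int(\sqrt{p_T}-\sqrt{\tilde p_T})^2$, and Bayes' rule gives $\mathbb E[p_T(\theta)\mathbf 1_{E_\theta}]=2^{-p}P_\theta(E_\theta)$. Hence
$$\int_{I_j}P_\theta(E_\theta)\,d\theta\le C\mathcal E/\tau^2 .$$
Suppose, for a contradiction, that
$$\mathcal E\le c\tau^2\eta^p/n\tag{19}$$
with $c$ small. Then each $I_j$ contains a point $\theta_j$ such that
$$P_{\theta_j}\big(|\Lambda(\theta_j)-\tilde\Lambda(\theta_j)|>\tau\big)\le\frac1{10n}.$$

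**Step 4: decoding.** Given $S_n$, a decoder does the following for each $j$. It simulates $z_{n+1:T}$ from $P_{\theta_j}$ and runs the filter to time $T$. It then computes $\tilde\Lambda(\theta_j)$ and subtracts the known contribution of the simulated responses to $\Lambda(\theta_j)$.

If $z_{1:n}\sim P_{\theta_j}$, the result is within $\tau$ of $\ell_n(\theta_j+h)-\ell_n(\theta_j)$ with probability at least $1-1/(10n)$. The total variation distance between the laws of $z_{1:n}$ under $P_{\theta_j}$ and $P_0$ is at most $|\theta_j|\sqrt{10pn}\le1/(10n)$. So under $P_0$, with probability at least $0.7$, all $n$ estimates are accurate and $|S_n|\le100B$.

The vector being estimated equals $|h|\,Gz_{1:n}$ plus a constant, where
$$G_{jt}=\frac{\sin((\theta_j+h)\cdot u_t)-\sin(\theta_j\cdot u_t)}{|h|}.$$
By the mean value theorem, $|G_{jt}-G^0_{jt}|\le C\eta|u_t|^2$. Hence $\|G-G^0\|\le C\eta n^{3/2}\le s_0/2$, and so $|\det G|\ge(s_0/2)^n$.

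Under $P_0$ the vector $z_{1:n}$ is standard Gaussian. The probability that $|h|Gz_{1:n}$ lies in a given cube of side $2\tau$ is therefore at most
$$\Big(\frac{2\tau}{|h|s_0}\Big)^n=4^{-n}2^{-100B}.$$
For each value of its simulation noise, the decoder has at most $2^{100B+1}$ outputs on strings of length at most $100B$. Its success probability is thus at most $2\cdot4^{-n}<0.7$, a contradiction.

So (19) fails. Substituting the values of $\tau$, $\eta$ and $s_0$ gives
$$\mathcal E\ge T^{-1}M^{-CM}2^{-200B/n},$$
which proves (b). ∎
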